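# The Price of Restarts in Second-Order Online Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order online kernel learning becomes affordable in a Nyström embedding that is refreshed as data arrive. PROS-N-KONS (Calandriello, Lazaric and Valko, 2017) restarts its descent at every refresh, and its regret bound contains a product of two effective dimensions where exact methods pay for one. We show that such a product is unavoidable for learners that restart in this way, whatever their dictionary, restart rule and update. Our results concern expected regret against oblivious adversaries and comparators in the unit ball, in the worst case over kernels.

When $d_{\rm eff}(\lambda)\le (T/\lambda)^{1/q}$ with $q>1$, exact methods have regret $\mathcal O(T^{1/(q+1)})$. We prove that the minimax regret of restart learners is $\Theta(T^{3/(q+3)})$ for Lipschitz losses with directional curvature. For the squared loss, deterministic learners have the same rate. Randomized restart times lower it to $\widetilde\Theta(T^{2/(q+2)})$, attained by a learner that stores all inputs. For this loss we also determine, up to logarithmic factors, the minimax regret when $b$ bits survive each restart.

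A clipped variant of PROS-N-KONS attains the rate $T^{3/(q+3)}$. We show that the original algorithm can have linear regret on two points in the plane, contradicting the general form of its published bounds.

## 1 Introduction

In *online kernel learning* (OKL), a learner predicts on a stream of $T$ points and competes with the functions of a reproducing kernel Hilbert space. For losses with *directional curvature*, the kernelized online Newton step (KONS) [4, 8] has regret $\widetilde{\mathcal O}(\lambda+d_{\rm eff}(\lambda))$, where $d_{\rm eff}(\lambda)$ is the effective dimension at regularization $\lambda$. This can be far below the $\sqrt T$ of gradient descent, but round $t$ takes time $t^2$.

PROS-N-KONS [3] reduces this cost by running Newton steps in the span of a small dictionary. When the dictionary grows, it discards what it has learned about the losses and starts again. Its authors argue that second-order updates recover quickly from a restart, and they state a regret of order $d_{\rm eff}(\alpha/T)\,d_{\rm eff}(\alpha)$ for constant $\alpha$, up to logarithms. We ask how much of this product a better analysis or a better restart algorithm could remove.

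**Contributions** We determine the minimax regret of *restart learners*, which can enlarge their embedding only by forgetting past losses. (1) We prove a lower bound for the whole class. It allows unlimited dictionaries, unlimited computation and loss-dependent restart times. (2) We match it for curved losses with a variant of PROS-N-KONS, after showing that the original projection step can cause linear regret. (3) For the squared loss, we show that random restart times are polynomially better than deterministic ones. (4) For the same loss, we find how many bits must survive a restart to lower its price. The bounds match up to logarithms for every spectral profile whose effective dimension at the optimal scale is at least $256\log T$. Table 1 gives two special cases.

| Learner | Losses | $d_{\rm eff}(\lambda)\le(T/\lambda)^{1/q}$ | rank $r$, $48\le r\le T^{1/7}$ |
|---|---|---|---|
| exact [4, 10] | curved | $\mathcal O(T^{1/(q+1)})$ | $\mathcal O(r\log T)$ |
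| restart, randomized | squared | $\widetilde\Theta(T^{2/(q+2)})$ | $\Theta(r^2\log T)$ |
| restart, deterministic | squared | $\Theta(T^{3/(q+3)})$ | $\Theta(r^2\log T)$ |
| restart, either kind | curved | $\Theta(T^{3/(q+3)})$ | $\Theta(r^2\log T)$ |

Table 1: Regret against the unit ball. The last three rows are minimax rates proved here.

**Related work** Jézéquel et al. [10] optimize the bound of [3] to $\widetilde{\mathcal O}(T^{4q/(q+1)^2})$, and Li and Liao [11] report $\widetilde{\mathcal O}(T^{(3q+1)/(q+1)^2})$ for it under the squared loss. Both exponents exceed $3/(q+3)$. Both papers blame the restarts and design squared-loss algorithms that avoid them, while FORKS [18] keeps the reset. These comparisons are between upper bounds, and we know of no earlier lower bound on the cost of restarting. Existing lower bounds for efficient kernel methods constrain the kernel evaluations, the rank of the approximation or the stored points [5, 12]. Ours constrains none of these.

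Our upper bounds build on online row sampling and its potentials [6, 4], determinant-based switching [1], surrogate gradients in place of projections [7, 17], and randomized telescoping sums [15].

## 2 Background

**Notation** We write $\phi_t=\varphi(\mathbf x_t)\in\mathcal H$ for the feature vector of the $t$-th point and assume $\|\phi_t\|\le1$. The kernel matrix of the first $t$ points is $\mathbf K_t$, and $\mathbf P_t$ is the orthogonal projection on their span. For a set $S$ of rounds, $\mathbf C_S=\sum_{t\in S}\phi_t\phi_t^\mathsf T$. Determinants of operators are taken on the span of the $T$ points. Logarithms are natural and $T\ge3$.

**Online kernel learning** The adversary fixes the points and convex differentiable losses in advance. At round $t$ the learner receives $\mathbf x_t$, predicts $\widehat y_t$ and observes $\ell_t$. The regret is $R_T(\mathbf w)=\sum_t[\ell_t(\widehat y_t)-\ell_t(\phi_t^\mathsf T\mathbf w)]$. Comparators lie in $\mathcal S=\{\mathbf w:\max_t|\phi_t^\mathsf T\mathbf w|\le1\}$, which contains the unit ball. We call losses *curved* if they satisfy the two assumptions of [3], stated here in scalar form.

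**Assumption 1** (Lipschitz). *$|\ell_t'(z)|\le L$ for $z\in[-1,1]$.*

**Assumption 2** (Curvature). *There is $\sigma>0$ such that, for $z,v\in[-1,1]$,*
$$\ell_t(v)\ge\ell_t(z)+\ell_t'(z)(v-z)+\tfrac\sigma2\,\ell_t'(z)^2(v-z)^2 .$$

Decreasing $\sigma$ if necessary, we take $\sigma\le1/(2L)$. The squared loss $(z-y_t)^2$, always with $|y_t|\le1$, is curved with $L=4$ and $\sigma=1/8$.

**Effective dimension** Define
$$d_{\rm eff}(\lambda)=\operatorname{Tr}\big(\mathbf K_T(\mathbf K_T+\lambda\mathbf I)^{-1}\big),\qquad \Gamma(\lambda)=\log\det(\mathbf I+\mathbf K_T/\lambda)=\int_\lambda^\infty d_{\rm eff}(s)\,\frac{ds}s .$$

**Definition 1.** *A* profile *is a positive nonincreasing function $D$ on $(0,\infty)$ such that $\lambda D(\lambda)$ is nondecreasing and at most $T$. A sequence has profile $D$ if $d_{\rm eff}\le D$.*

The effective dimension of any nonzero sequence is itself a profile. Under profile $D$, the integral gives
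$$\Gamma(\lambda)\le D(\lambda)\log(T/\lambda)+1\qquad(\lambda\le T).\tag{1}$$
For $q>1$, the *polynomial profile* is $D_q(\lambda)=\min\{(T/\lambda)^{1/q},T/\lambda\}$. It corresponds to eigenvalues of order $Ti^{-q}$ and gives $\Gamma(\lambda)\le q(T/\lambda)^{1/q}$.

**Restart learners** Any Nyström embedding built at round $s$ sees a later point only through $\mathbf P_s\phi_t$. We give the learner this entire projection.

**Definition 2.** *A $b$-bit* restart learner *has a random seed and divides time into epochs, the first starting at round 1. Its* record *consists of the first round $s$ of the current epoch, a message $M\in\{0,1\}^b$ (initially zero), and the losses observed in this epoch. At round $t$:*

1. *Using the seed, the record and $\mathbf x_1,\dots,\mathbf x_t$, it decides whether to restart. If it does, it computes a new message from the same information, sets $s=t$ and erases the recorded losses.*
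2. *It predicts using the seed, the record, $\mathbf x_1,\dots,\mathbf x_s$ and $\mathbf P_s\phi_{s+1},\dots,\mathbf P_s\phi_t$.*

*These rules are arbitrary and may depend on $T$, the kernel and the profile. Unless stated otherwise, $b=0$.*

PROS-N-KONS and its budgeted version B-KONS [3] are restart learners. Methods that transfer their state to the new embedding correspond to large $b$.

For the squared loss we use the Vovk–Azoury–Warmuth (VAW) forecaster [16, 2]. On features $\psi_t$, it predicts $\widehat y_t=\psi_t^\mathsf T(\alpha\mathbf I+\sum_{s\le t}\psi_s\psi_s^\mathsf T)^{-1}\sum_{s<t}y_s\psi_s$.

**Proposition 1** ([10, Prop. 1]). *For labels in $[-1,1]$, the regret of VAW against any $\mathbf u$ is at most $\alpha\|\mathbf u\|^2+\log\det(\mathbf I+\sum_t\psi_t\psi_t^\mathsf T/\alpha)$.*

## 3 The CLIP-KONS and DYADIC-VAW algorithms

We begin with a small example. PROS-N-KONS keeps its predictions in $[-1,1]$ with the oblique projection of [13], which modifies the iterate. Take the linear kernel on $\mathbb R^2$, a common point $\sqrt\nu(1,0)$ and a rare point $\sqrt\nu(2,1)$, both with label 1. The comparator $(1,-1)/\sqrt\nu$ belongs to $\mathcal S$ and has zero loss. If the dictionary contains only the common point, the rare point is embedded as twice the common one. Each of its appearances then forces the prediction at the common point down to at most $1/2$.

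**Proposition 2** (proof in App. A). *Run PROS-N-KONS with $C=\alpha=1$, $\gamma=T^{-1/4}$, $\varepsilon=1/2$ and $\beta=12\log(T/\delta)$, in the notation of [3], with $\delta$ fixed. There is a squared-loss sequence on two points of $\mathbb R^2$ and a comparator $\mathbf w\in\mathcal S$ such that $R_T(\mathbf w)\ge T/17$ with probability $1-o(1)$. The bounds in Eqs. 3 and 5 of [3] are $\mathcal O(T^{3/4}\log^2T)$ on this instance.*

The proof in [3] uses that the projection brings the iterate closer to the comparator of the epoch. That comparator need not satisfy the constraint. Our example does not address the particular choice $\gamma=\alpha/T$ in their Eq. 4.

CLIP-KONS (Figure 1) avoids the problem by clipping the prediction and rescaling the gradient. It also samples the dictionary without logarithmic oversampling.

> **Input:** regularizers $\alpha,\gamma$, curvature $\sigma$.
>
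> Set $\mathcal I=\emptyset$, $\mathbf V=\gamma\mathbf I$, $\mathbf A=\alpha\mathbf I$, $\boldsymbol\omega=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. Compute $\tau_t=\phi_t^\mathsf T\mathbf V^{-1}\phi_t$ and $p_t=\min\{1,\tau_t\}$.
> 2. With probability $p_t$: add $\mathbf x_t$ to $\mathcal I$, add $\phi_t\phi_t^\mathsf T/p_t$ to $\mathbf V$, and restart with $\mathbf A=\alpha\mathbf I$, $\boldsymbol\omega=\mathbf 0$.
> 3. Let $\psi_t$ be the projection of $\phi_t$ on the span of $\mathcal I$, and $z_t=\psi_t^\mathsf T\boldsymbol\omega$.
> 4. Predict $\widehat y_t=\max\{-1,\min\{1,z_t\}\}$ and observe $g_t=\ell_t'(\widehat y_t)$.
> 5. If $|z_t|\le1$, set $\widetilde g_t=g_t$. Otherwise set $\widetilde g_t=\frac{2g_t}{1+|z_t|}\mathbb 1\{g_tz_t>0\}$.
> 6. Update $\mathbf A\leftarrow\mathbf A+\frac\sigma2\widetilde g_t^2\psi_t\psi_t^\mathsf T$, then $\boldsymbol\omega\leftarrow\boldsymbol\omega-\widetilde g_t\mathbf A^{-1}\psi_t$.

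Figure 1: CLIP-KONS

**Deterministic restarts** Define the *$\lambda$-clock* $c_t=\log\det(\mathbf I+\mathbf K_t/\lambda)$. It is nondecreasing and ends at $\Gamma(\lambda)$. The deterministic version of CLIP-KONS restarts whenever the integer part of the $\gamma$-clock changes, and uses $\psi_t=\mathbf P_s\phi_t$ in the epoch starting at $s$.

**Randomized restarts** Between restarts the embedding is out of date, which biases the predictions. For the squared loss, variance costs less than bias, and DYADIC-VAW exchanges one for the other.

Its parameters are $\lambda$ and an integer $N$. Let $m=\lceil\log_2T\rceil$. For every integer $i\ge0$, draw $\zeta_i$ uniformly in $[i,i+1)$, and let $B_{i,k}$ be the half-open dyadic interval of length $2^{-k}$ containing it. Partition $[i,i+1)$ into *cells*: $B_{i,k}\setminus B_{i,k+1}$ has depth $k$ for $0\le k<m$, and $B_{i,m}$ has depth $m$. Each cell is an interval. The learner restarts whenever the $\lambda$-clock enters a new cell. In a cell of depth $k$ entered at round $s$, it runs VAW on $\mathbf P_s\phi_t$ with regularizer $2^{-k}\lambda/N$.

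**Computational complexity** With Nyström coordinates and rank-one updates, CLIP-KONS takes $\mathcal O(|\mathcal I|^2)$ time and space per round, as PROS-N-KONS does. The two clock-based learners run in polynomial time but store every point. Their purpose is to establish the minimax rates.

## 4 Regret guarantees

We first state the lower bound.

**Theorem 1** (proof in App. B). *Let $D$ be a profile, and let $\lambda$ satisfy $256(b+\log T)\le D(\lambda)\le\lambda/8$. In each case below, every $b$-bit restart learner has $\mathbb E R_T(\mathbf w)\ge2^{-15}\lambda$ for some $\|\mathbf w\|\le1$ and some fixed sequence with a linear kernel and profile $D$.*

*(a) The losses are squared and $\lambda\le D(\lambda)^2$.*

*(b) The losses are curved with $L=4$, $\sigma=1/8$, and $\lambda\le D(\lambda)D(\lambda^2/T)$.*

*(c) The losses are squared, the learner is deterministic, and $\lambda\le D(\lambda)D(\lambda^2/T)$.*

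**Remark (construction)** The adversary alternates between a *probe*, which shows a new direction, and a *quiz* on a fixed set of old directions. A learner that keeps its embedding cannot see the probe. A learner that restarts has to learn the quiz again. One factor of the product bounds the number of probes, and the other is the dimension of the quiz.

The next two theorems give the upper bounds.

**Theorem 2** (proof in App. C). *Let $\lambda,\gamma>0$, $N\ge1+2\Gamma(\gamma)$ and $\alpha=\sigma L^2\lambda/(2N)$. For any sequence of curved losses and any $\mathbf w\in\mathcal S$, both versions of CLIP-KONS satisfy*
$$\mathbb E R_T(\mathbf w)\le\sigma L^2\Big(\frac\lambda4+\gamma\Big)\|\mathbf w\|^2+\frac N\sigma\,\Gamma(\lambda)+L\|\mathbf w\|\sqrt{2T\gamma}.\tag{2}$$
*For the version in Figure 1, $|\mathcal I|\le2\Gamma(\gamma)+2\log(1/\delta)$ with probability at least $1-\delta$.*

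**Remark (bound)** The analysis in [3] charges each epoch the effective dimension of the whole sequence, and its approximation term $T\gamma/\alpha$ grows as $\alpha$ decreases. In Eq. 2 the epochs share the spectrum, and the approximation term does not involve $\alpha$. We can therefore divide the regularizer by the number of epochs, which removes that number from the $\|\mathbf w\|^2$ term.

**Theorem 3** (proof in App. D). *Let $\lambda>0$ and let $N\ge1+\Gamma(\lambda)$ be an integer. For any sequence of squared losses and any $\mathbf w\in\mathcal S$, DYADIC-VAW satisfies*
$$\mathbb E R_T(\mathbf w)\le(28m+6)\,\lambda\|\mathbf w\|^2+(m+1)\,N\,\Gamma(\lambda)+4.\tag{3}$$

For a class of sequences, the *minimax regret* is the infimum over restart learners of the supremum of $\mathbb ER_T(\mathbf w)$ over kernels, sequences in the class and $\|\mathbf w\|\le1$. We denote it by $\mathcal R_{\rm curv}$ for curved losses with $L=4$ and $\sigma=1/8$, by $\mathcal R_{\rm sq}$ for the squared loss, and by $\mathcal R_{\rm det}$ for the squared loss and deterministic learners.

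**Corollary 1** (proof in App. E). *Given a profile $D$, let $\lambda_2$ and $\lambda_3$ be the unique solutions of*
$$\lambda_2=D(\lambda_2)^2,\qquad \lambda_3=D(\lambda_3)\,D(\lambda_3^2/T).$$

1. *If $D(\lambda_2)\ge256\log T$, then $\mathcal R_{\rm sq}$ is $\Omega(\lambda_2)$ and $\mathcal O(\lambda_2\log^3T)$. If $D(\lambda_3)\ge256\log T$, then $\mathcal R_{\rm curv}$ and $\mathcal R_{\rm det}$ are $\Omega(\lambda_3)$ and $\mathcal O(\lambda_3\log^2T)$.*
2. *For $D_q$, with $q>1$ fixed and $T$ large, $\mathcal R_{\rm curv}$ and $\mathcal R_{\rm det}$ are $\Theta(T^{3/(q+3)})$. Moreover, $\mathcal R_{\rm sq}$ is $\Omega(T^{2/(q+2)})$ and $\mathcal O(T^{2/(q+2)}\log T)$.*
3. *For sequences of rank at most $r$, with $48\le r\le T^{1/7}$ and $T$ large, all three are $\Theta(r^2\log T)$.*

**Remark (regret comparison)** Under $D_q$, restart learners improve on the $\sqrt T$ rate of exact gradient descent if and only if $q>3$ for curved losses. For the squared loss with randomization, the threshold is $q>2$. CLIP-KONS attains $T^{3/(q+3)}$ with a dictionary of expected size $\mathcal O(T^{2/(q+3)})$.

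**Remark (the Euclidean case)** For data of rank $r$, [3] states a regret of $\mathcal O(r^2\log T)$, against $\mathcal O(r\log T)$ for the exact Newton step. By part 3, no restart learner removes the extra factor $r$ in the stated range.

Finally, we measure the value of carrying information across restarts.

**Theorem 4** (proof in App. E). *For the squared loss, the profile $D_q$ with $q>1$ fixed, and any $b\ge1$, the minimax regret of $b$-bit restart learners is*
$$\widetilde\Theta\Big(T^{1/(q+1)}+\min\big\{T^{2/(q+2)},\,Tb^{-q}\big\}\Big).$$

Up to logarithms, the first $T^{1/(q+2)}$ bits do not improve the rate, and $T^{1/(q+1)}$ bits recover the rate of exact methods.

## 5 Conclusions

Restarting multiplies the effective dimension in the regret by a second one. The second factor is $d_{\rm eff}(\lambda^2/T)$ for curved losses, and randomization reduces it to $d_{\rm eff}(\lambda)$ for the squared loss. Within Definition 2, any further polynomial gain requires transferring information about past losses. Our lower bounds are worst case over kernels, so a particular kernel may allow better rates. We leave open the logarithmic gap for the squared loss and the analogue of Theorem 4 for general curved losses.

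## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

[3] D. Calandriello, A. Lazaric, M. Valko. Efficient second-order online kernel learning with adaptive embedding. NeurIPS, 2017.

[4] D. Calandriello, A. Lazaric, M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.

[5] N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. COLT, 2015.

[6] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[7] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[8] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

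[9] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.

[10] R. Jézéquel, P. Gaillard, A. Rudi. Efficient online learning with kernels for adversarial large scale problems. NeurIPS, 2019.

[11] J. Li, S. Liao. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. ICML, 2023.

[12] J. Li, S. Liao. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.

[13] H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.

[14] N. Merhav, M. Feder. A strong version of the redundancy-capacity theorem of universal coding. IEEE Transactions on Information Theory, 1995.

[15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

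[16] V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.

[17] Y.-H. Wang, P. Zhao, Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190.

[18] D. Wen, X. Zhang, Z. Wei, C. Hou, S. Li, W. Zhang. Fast second-order online kernel learning through incremental matrix sketching and decomposition. IJCAI, 2025.

## A Proof of Proposition 2: Linear regret

Use the example of Section 3 with $\nu=T^{-3/4}$. Show the rare point at rounds $1,1+n,1+2n,\dots$, where $n=\lfloor1/(32\nu)\rfloor$, and the common point otherwise. There are $\mathcal O(T^{1/4})$ rare rounds. By Eq. 6 of [3], each enters the dictionary with probability at most $\beta(1+\varepsilon)5\nu/\gamma=\mathcal O(T^{-1/2}\log T)$. With probability $1-o(1)$ none does, and the embedded space is always $\{\mathbf 0\}$ or the first axis.

On this event, let $f_t$ be the value of the iterate at the common point. At a rare round, the projection or a reset ensures $|2f_t|\le1$. The second-order matrix dominates $\mathbf I$ and $|\ell_t'|\le4$, so a gradient step changes $f_t$ by at most $8\nu$. Projections and resets cannot increase $|f_t|$. Hence $|f_t|\le\frac12+8\nu n\le\frac34$ at all times. Every common round costs at least $1/16$, so the regret exceeds $T/17$ for large $T$.

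In Eqs. 3 and 5 of [3], we have $d_{\rm eff}\le2$, $J=\mathcal O(\log^2T)$, $\varepsilon'\le1$, $\mathcal L_j^*\le\alpha\|\mathbf w\|^2=2T^{3/4}$ and $T\gamma/\alpha=T^{3/4}$. The conditions $\gamma\le\alpha\le\sqrt T$ hold, and both bounds are $\mathcal O(T^{3/4}\log^2T)$. ∎

## B Proof of Theorem 1: Lower bound

The following lemma is a squared-error version of the strong converse in universal coding [14].

**Lemma 1.** *Let $\mathcal M$ be a finite set of vectors with entries in $[-\frac12,\frac12]$ and pairwise distances at least $2\sqrt x$. Draw $\boldsymbol\mu$ uniformly from $\mathcal M$, and then independent labels $y_t\in\{\pm1\}$ with means $\mu_t$. If each $\widehat y_t$ is a function of the earlier labels, then*
$$\mathbb P(\|\widehat{\mathbf y}-\boldsymbol\mu\|^2<x)\le e^{2x/3}|\mathcal M|^{-1/2}.$$

*Proof.* By clipping, assume $|\widehat y_t|\le\frac12$. Let $Q$ be the law under which $y_t$ has conditional mean $\widehat y_t$. The likelihood ratio is $Z_{\boldsymbol\mu}=\prod_t\frac{1+y_t\mu_t}{1+y_t\widehat y_t}$. Under $Q$, its $t$-th factor has conditional second moment
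$$1+\frac{(\mu_t-\widehat y_t)^2}{1-\widehat y_t^2}\le e^{\frac43(\mu_t-\widehat y_t)^2}.$$
Thus $\mathbb E_Q[Z_{\boldsymbol\mu}^2e^{-\frac43\|\widehat{\mathbf y}-\boldsymbol\mu\|^2}]\le1$. For $G_{\boldsymbol\mu}=\{\|\widehat{\mathbf y}-\boldsymbol\mu\|^2<x\}$, Cauchy–Schwarz gives $\mathbb P_{\boldsymbol\mu}(G_{\boldsymbol\mu})\le e^{2x/3}Q(G_{\boldsymbol\mu})^{1/2}$. These events are disjoint, so the average of $Q(G_{\boldsymbol\mu})^{1/2}$ is at most $|\mathcal M|^{-1/2}$. ∎

**Definition of the instance** Take integers $d,J\ge1$ and reals $k\ge1$, $\gamma>0$. Put $h=\lfloor T/(2J)\rfloor$ and $n=\lceil4dke^{2k}\rceil$, and assume
$$Jdn\le T/2,\qquad\gamma\le h,\qquad dk\ge3\log(2^{b+2}T).\tag{4}$$
The first condition implies $h\ge T/(4J)$.

Let $\mathbf e_1,\dots,\mathbf e_d,\mathbf v_1,\dots,\mathbf v_J$ be orthonormal. Let $\Theta$ be a maximal $\frac12e^{-k}$-separated subset of the ball of radius $\frac12$ in the span of the $\mathbf e_i$. Comparing volumes gives $|\Theta|\ge e^{dk}$. Draw $\boldsymbol\theta$ uniformly from $\Theta$ and set
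$$\mathbf w=\boldsymbol\theta+\frac1{2\sqrt J}\sum_j\mathbf v_j,\qquad\mu_t=\phi_t^\mathsf T\mathbf w,\qquad\epsilon=\frac12\sqrt{\frac\gamma{hJ}}\le\frac12 .$$
Then $\|\mathbf w\|\le1$. The sequence has $J$ blocks, and block $j$ has two parts.

- *Probe.* For $h$ rounds, $\phi_t=\xi_t\sqrt{\gamma/h}\,\mathbf v_j$ with independent uniform signs $\xi_t$, so that $\mu_t=\epsilon\xi_t$.
- *Quiz.* Each $\mathbf e_i$ is shown $n$ times, with squared loss and fresh labels in $\{\pm1\}$ of mean $\mu_t$.

Remaining rounds have point $\mathbf 0$ and loss $z^2$, and contribute nonnegative regret. The probe losses depend on the case.

- (a) $\ell_t(z)=(z-\mu_t)^2$.
- (b) $\ell_t(z)=(z-\mu_t)^2+\sqrt{(z-\mu_t)^2+\epsilon^2}$. On $[-1,1]$ we have $|\ell_t'|\le4$ and $\ell_t''\ge2$, so this loss is curved with $\sigma=1/8$.
- (c) $\ell_t(z)=(z-\xi_t)^2$ if no epoch has started in this probe up to and including round $t$, and $\ell_t(z)=(z-\mu_t)^2$ otherwise.

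It suffices to bound the regret averaged over the instance. In (a) and (b), the sequence is independent of the learner's seed. In (c), the learner is deterministic, so it behaves identically when any realization is replayed as a fixed sequence. Clipping does not increase any of these losses, so we assume $|\widehat y_t|\le1$.

Fix a block. Let $F$ be the event that an epoch starts during its probe, and let $\pi=\mathbb P(F)$.

**Bounding the quiz** Suppose the first such epoch starts at round $s$ with message $M$. By induction on Definition 2, all later records and predictions are determined by $(s,M)$, the seed, the points and the losses from round $s$ on. This includes any further restarts. In all three cases, the probe losses from round $s$ on are determined by the points.

Condition on the seed and all the signs, which are independent of $\boldsymbol\theta$ and of the quiz labels. Each pair $(s,M)$ now defines a forecaster that depends only on the labels of this quiz. There are at most $2^bT$ of them, and on $F$ the learner agrees with one.

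The possible mean vectors of the quiz are at least $\frac12e^{-k}\sqrt n\ge\sqrt{dk}$ apart. Apply Lemma 1 with $x=dk/4$ and take a union bound. Except with probability $2^bTe^{-dk/3}\le\frac14$, all these forecasters have $\sum_t(\widehat y_t-\mu_t)^2\ge x$. The labels are fresh, so the expected regret on the quiz equals
$$\mathbb E\sum_t(\widehat y_t-\mu_t)^2\ge\frac{dk}4\Big(\pi-\frac14\Big)_+.\tag{5}$$

**Bounding the probe** Round 1 starts an epoch, so $\pi=1$ in the first block and the bounds below hold trivially there. In a later block, let $\widehat y_t^{\,0}$ be the prediction the learner would make if it were prevented from restarting during this probe. Its epoch would then have begun before $\mathbf v_j$ appeared, so $\mathbf P_s\phi_t=\mathbf 0$. Hence $\widehat y_t^{\,0}$ is determined before $\xi_t$ is drawn.

In (a) and (b), the regret of every probe round is nonnegative. Each round has $\xi_t\widehat y_t^{\,0}\le0$ with conditional probability at least $\frac12$. So, with probability at least $\frac12$, at least $h/2$ rounds have $|\widehat y_t^{\,0}-\mu_t|\ge\epsilon$. Outside $F$, each such round costs at least $\epsilon^2$ in (a) and $(\sqrt2-1)\epsilon$ in (b). Note that $h\epsilon^2=\gamma/(4J)$ and $h\epsilon\ge\sqrt{T\gamma}/(4J)$. The expected probe regret is therefore at least
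$$\frac\gamma{8J}\Big(\frac12-\pi\Big)_+\ \text{ in (a)},\qquad\frac{\sqrt{T\gamma}}{20J}\Big(\frac12-\pi\Big)_+\ \text{ in (b)}.$$

In (c), let $\iota_t$ indicate that no epoch has started in the probe up to round $t$, with value 1 just before the probe. The regret of round $t$ is at least $\iota_t(\epsilon-2\xi_t\widehat y_t^{\,0})$. We have $\mathbb E[\iota_{t-1}\xi_t\widehat y_t^{\,0}]=0$, and $\iota_t\ne\iota_{t-1}$ at most once. The expected probe regret is thus at least $h\epsilon(1-\pi)-2$.

**Bounding the regret** Add Eq. 5, minimize over $\pi$ and sum over the blocks. Under Eq. 4,
$$\mathbb ER_T(\mathbf w)\ge\begin{cases}\frac1{32}\min\{Jdk,\gamma\}&\text{in (a)},\\[2pt]\frac1{80}\min\{Jdk,\sqrt{T\gamma}\}&\text{in (b)},\\[2pt]\frac3{16}\min\{Jdk,\sqrt{T\gamma}\}-2J&\text{in (c)}.\end{cases}\tag{6}$$

**Choosing the parameters** Take $\gamma=\lambda$ in (a) and $\gamma=\lambda^2/T$ otherwise. Set
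$$k=1,\qquad d=\lfloor D(\lambda)/8\rfloor,\qquad J=\lfloor\lambda/(8D(\lambda))\rfloor.$$
The hypotheses give $1\le J\le D(\gamma)/8$, $d\ge16(b+\log T)$ and $\lambda/256\le Jd\le\lambda/64$. Since $n\le30d$, we get $Jn\le\lambda$ and $Jdn\le\lambda D(\lambda)/8\le T/8$. Also $\gamma\le T/D(\gamma)\le T/(8J)\le h$. So Eq. 4 holds.

The nonzero eigenvalues of $\mathbf K_T$ are $\gamma$, with multiplicity $J$, and $Jn\le\lambda$, with multiplicity $d$. Every profile satisfies $D(s)\ge D(a)\min\{1,a/s\}$ for all $a,s>0$. Hence
$$d_{\rm eff}(s)\le J\min\{1,\gamma/s\}+d\min\{1,\lambda/s\}\le D(s).$$
Each minimum in Eq. 6 equals $Jd$, and $d\ge16$. In all three cases the regret is at least $Jd/80\ge2^{-15}\lambda$. ∎

## C Proof of Theorem 2: Curved losses

**Lemma 2.** *Run steps 3–6 of Figure 1 over $J$ epochs, restarting at each and projecting on a subspace $\mathcal H_j$ in epoch $j$. Let $\mathbf w\in\mathcal S$, and let $\mathbf u_j\in\mathcal H_j$ satisfy $\|\mathbf u_j\|\le\|\mathbf w\|$. For $t$ in epoch $j$ put $e_t=\phi_t^\mathsf T(\mathbf u_j-\mathbf w)$, and let $\mathcal E=\sum_te_t^2$. Then*
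$$R_T(\mathbf w)\le\frac{\alpha J}2\|\mathbf w\|^2+\frac J\sigma\,\Gamma\Big(\frac{2\alpha J}{\sigma L^2}\Big)+L\sqrt{T\mathcal E}+\frac{\sigma L^2}2\mathcal E .$$

*Proof.* Let $v=\phi_t^\mathsf T\mathbf w\in[-1,1]$ and $r_t=\widetilde g_t(z_t-v)$. We claim that $g_t(\widehat y_t-v)\le r_t\le2L$. This is clear if $|z_t|\le1$. By symmetry, suppose $z_t>1$. If $g_t\le0$, the left side is nonpositive and $r_t=0$. If $g_t>0$, the claim follows from $1-v\le2(z_t-v)/(1+z_t)\le2$.

The map $x\mapsto x-\frac\sigma2x^2$ increases up to $1/\sigma\ge2L$. By Assumption 2, the regret of round $t$ is therefore at most $r_t-\frac\sigma2r_t^2$. Write $r_t=a_t+\widetilde g_te_t$, where $a_t=\widetilde g_t\psi_t^\mathsf T(\boldsymbol\omega_t-\mathbf u_j)$. Since $a_t^2\le2r_t^2+2L^2e_t^2$, this regret is at most
$$a_t-\tfrac\sigma4a_t^2+L|e_t|+\tfrac{\sigma L^2}2e_t^2 .$$
Within an epoch, step 6 gives
$$\|\boldsymbol\omega_{t+1}-\mathbf u_j\|_{\mathbf A_t}^2=\|\boldsymbol\omega_t-\mathbf u_j\|_{\mathbf A_{t-1}}^2+\tfrac\sigma2a_t^2-2a_t+\widetilde g_t^2\psi_t^\mathsf T\mathbf A_t^{-1}\psi_t,$$
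and $\frac\sigma2\widetilde g_t^2\psi_t^\mathsf T\mathbf A_t^{-1}\psi_t\le\log(\det\mathbf A_t/\det\mathbf A_{t-1})$. Projecting the features can only decrease their Gram matrix. Summing over the rounds $S_j$ of epoch $j$ yields
$$\sum_{t\in S_j}\Big(a_t-\frac\sigma4a_t^2\Big)\le\frac\alpha2\|\mathbf u_j\|^2+\frac1\sigma\log\det\Big(\mathbf I+\frac{\sigma L^2}{2\alpha}\mathbf C_{S_j}\Big).$$
By concavity, the $J$ log-determinants sum to at most $J\,\Gamma(2\alpha J/(\sigma L^2))$. Finally, $\sum_t|e_t|\le\sqrt{T\mathcal E}$. ∎

For $c>0$, the map $J\mapsto J\log(1+c/J)$ is concave and increasing. The bound of Lemma 2 is therefore concave and nondecreasing in $(J,\mathcal E)$. By Jensen's inequality, Eq. 2 follows once we show $\mathbb EJ\le N$ and $\mathbb E\mathcal E\le2\gamma\|\mathbf w\|^2$.

**Bounding the number of epochs** Let $\mathbf V_t$ be the matrix $\mathbf V$ after round $t$. Each insertion multiplies its determinant by $1+\tau_t/p_t\ge2$. A determinant is affine in the weight of a rank-one term, so $\det(\mathbf V_t+\sum_{s>t}\phi_s\phi_s^\mathsf T)$ is a martingale. Hence $\mathbb E\,2^{|\mathcal I|}\le e^{\Gamma(\gamma)}$. Markov's inequality gives the stated dictionary size, and Jensen's inequality gives $\mathbb EJ\le1+\Gamma(\gamma)/\log2\le N$.

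**Bounding the approximation error** At round $t$ use the comparator $(\mathbf I-\gamma\mathbf V_t^{-1})\mathbf w$. It is constant on each epoch, lies in the span of the dictionary and has norm at most $\|\mathbf w\|$. Its error satisfies $e_t^2=\gamma^2(\mathbf w^\mathsf T\mathbf V_t^{-1}\phi_t)^2$.

Put $W_t=\mathbf w^\mathsf T\mathbf V_t^{-1}\mathbf w$ and $\rho_t=\mathbf w^\mathsf T\mathbf V_{t-1}^{-1}\phi_t$. At an insertion, the Sherman–Morrison formula gives
$$W_{t-1}-W_t=\frac{\rho_t^2}{p_t+\tau_t},\qquad\mathbf w^\mathsf T\mathbf V_t^{-1}\phi_t=\frac{p_t\rho_t}{p_t+\tau_t}.$$
If $\tau_t\le1$, the conditional expected decrease of $W$ is $\rho_t^2/2$, while $e_t^2\le\gamma^2\rho_t^2$. If $\tau_t>1$, insertion is certain and $e_t^2\le\gamma^2(W_{t-1}-W_t)$. Summing gives $\mathbb E\mathcal E\le2\gamma^2W_0=2\gamma\|\mathbf w\|^2$.

**The deterministic version** Consider the $\lambda$-clock. We identify an interval $B$ with the consecutive rounds whose clock lies in it. If these run from $s$ to $e$, put $\mathbf w_B=(\mathbf P_e-\mathbf P_s)\mathbf w$. If there are none, put $\mathbf w_B=\mathbf 0$. Disjoint intervals give orthogonal components of $\mathbf w$, so $\sum_B\|\mathbf w_B\|^2\le\|\mathbf w\|^2$ for any disjoint family. Let $s_l(t)$ be the first round of the dyadic interval of length $2^{-l}$ that contains $c_t$.

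**Lemma 3.** *For $l\ge0$ and any rounds $s'(t)\in[s_l(t),t]$,*
$$\sum_t\big(\phi_t^\mathsf T(\mathbf P_{s'(t)}-\mathbf P_{s_l(t)})\mathbf w\big)^2\le2^{1-l}\lambda\|\mathbf w\|^2 .$$

*Proof.* Fix such an interval $B$, with rounds $s,\dots,e$. Each of its terms is at most $\|(\mathbf I-\mathbf P_s)\phi_t\|^2\|\mathbf w_B\|^2$, and the term $t=s$ vanishes. Let $\mathbf M=\lambda\mathbf I+\sum_{t\le s}\phi_t\phi_t^\mathsf T$, so that $\mathbf I-\mathbf P_s\preceq\lambda\mathbf M^{-1}$. Since $1+\operatorname{Tr}\mathbf X\le\det(\mathbf I+\mathbf X)$ for $\mathbf X\succeq\mathbf 0$,
$$\sum_{s<t\le e}\|(\mathbf I-\mathbf P_s)\phi_t\|^2\le\lambda\sum_{s<t\le e}\phi_t^\mathsf T\mathbf M^{-1}\phi_t\le\lambda\big(\exp(c_e-c_s)-1\big)\le2^{1-l}\lambda .$$
Multiply by $\|\mathbf w_B\|^2$ and sum over $B$. ∎

The deterministic version has $J\le1+\Gamma(\gamma)\le N$ epochs. In the epoch starting at $s$, use the comparator $\mathbf P_s\mathbf w$. Lemma 3 for the $\gamma$-clock, with $l=0$ and $s'(t)=t$, gives $\mathcal E\le2\gamma\|\mathbf w\|^2$. This proves Theorem 2. ∎

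## D Proof of Theorem 3: Squared loss

**Definition of the comparators** The clock and the rounds $s_l(t)$ depend only on the points, so they are deterministic. Let $\chi_l(t)$ indicate that $c_t\in B_{\lfloor c_t\rfloor,l}$. Then $\mathbb E\chi_l(t)=2^{-l}$ and $\chi_l(t)\chi_{l'}(t)=\chi_{\max(l,l')}(t)$. Define
$$\mathbf u_t=\mathbf P_{s_0(t)}\mathbf w+\sum_{l=1}^m2^l\chi_l(t)\big(\mathbf P_{s_l(t)}-\mathbf P_{s_{l-1}(t)}\big)\mathbf w .$$
The expectation telescopes to $\mathbb E\mathbf u_t=\mathbf P_{s_m(t)}\mathbf w$.

In a cell of depth $k$ inside $[i,i+1)$, exactly the levels $l\le k$ are active. For these levels, $s_l(t)$ is the first round of $B_{i,l}$, which is no later than the first round of the cell. Thus $\mathbf u_t$ is constant on each epoch and belongs to its embedded space.

**Regret decomposition** Apply Proposition 1 in each epoch. Let $X$ be the sum of the regularization terms and $Y$ the sum of the log-determinants. The labels are fixed, so
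$$\mathbb ER_T(\mathbf w)\le\mathbb EX+\mathbb EY+\sum_t\operatorname{Var}(\phi_t^\mathsf T\mathbf u_t)+\sum_t\big[(\phi_t^\mathsf T\mathbb E\mathbf u_t-y_t)^2-(\phi_t^\mathsf T\mathbf w-y_t)^2\big].$$
The clock visits only the unit intervals with $0\le i<N$.

**Bounding $X$** The summands of $\mathbf u_t$ are orthogonal. In a cell of depth $k$,
$$\|\mathbf u_t\|^2\le\|\mathbf w\|^2+\sum_{l=1}^k4^l\|\mathbf w_{B_{i,l-1}}\|^2.$$
Multiplying by $2^{-k}\lambda/N$ and summing over the cells gives
$$X\le\frac{2\lambda}N\sum_{i<N}\Big(\|\mathbf w\|^2+\sum_{l=1}^m2^l\|\mathbf w_{B_{i,l-1}}\|^2\Big).$$
Each $B_{i,l-1}$ is uniform among $2^{l-1}$ disjoint intervals, so $\sum_i\mathbb E\|\mathbf w_{B_{i,l-1}}\|^2\le2^{1-l}\|\mathbf w\|^2$. Hence $\mathbb EX\le(4m+2)\lambda\|\mathbf w\|^2$.

**Bounding $Y$** The cell of depth $k$ is contained in $B_{i,k}$, and $\mathbb E[2^k\mathbf C_{B_{i,k}}]=\mathbf C_{[i,i+1)}$. Using concavity twice,
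$$\mathbb EY\le(m+1)\sum_{i<N}\log\det\big(\mathbf I+N\mathbf C_{[i,i+1)}/\lambda\big)\le(m+1)N\,\Gamma(\lambda).$$

**Bounding the variance** Let $\delta_{t,l}=|\phi_t^\mathsf T(\mathbf P_{s_l(t)}-\mathbf P_{s_{l-1}(t)})\mathbf w|$. Then
$$\operatorname{Var}(\phi_t^\mathsf T\mathbf u_t)\le\sum_{l,l'}2^{\min(l,l')}\delta_{t,l}\delta_{t,l'}=\sum_{l,l'}2^{-|l-l'|/2}\,(2^{l/2}\delta_{t,l})(2^{l'/2}\delta_{t,l'})\le6\sum_l2^l\delta_{t,l}^2,$$
because $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. Lemma 3 at level $l-1$ gives $\sum_t\delta_{t,l}^2\le2^{2-l}\lambda\|\mathbf w\|^2$. The total variance is at most $24m\lambda\|\mathbf w\|^2$.

**Bounding the bias** Let $e_t=\phi_t^\mathsf T(\mathbb E\mathbf u_t-\mathbf w)$. Lemma 3 at level $m$, with $s'(t)=t$, gives $\sum_te_t^2\le2\lambda\|\mathbf w\|^2/T$. The last sum in the decomposition is at most
$$\sum_t(4|e_t|+e_t^2)\le4\sqrt{2\lambda}\,\|\mathbf w\|+2\lambda\|\mathbf w\|^2\le4+4\lambda\|\mathbf w\|^2.$$
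Adding the four bounds gives Eq. 3. ∎

## E Proofs of Corollary 1 and Theorem 4: Minimax rates

**General and polynomial profiles** Profiles are continuous and nonincreasing, so $\lambda_2$ and $\lambda_3$ exist and are unique. If $D(\lambda_i)\ge256\log T$, then $1\le\lambda_i\le T$ and $\lambda_i/D(\lambda_i)\ge D(\lambda_i)\ge8$. Theorem 1 then gives the lower bounds.

For the upper bounds, use Theorem 3 with $\lambda=\lambda_2$, and Theorem 2 with $\lambda=\lambda_3$ and $\gamma=\lambda_3^2/T$. Choosing $N$ and bounding $\Gamma$ by Eq. 1 proves part 1. For $D_q$ we have $\lambda_i=T^{i/(q+i)}$ and $D_q(\lambda_i)=T^{1/(q+i)}$. Replacing Eq. 1 by $\Gamma(\lambda)\le q(T/\lambda)^{1/q}$ proves part 2.

**Finite rank** In App. B take $d=J=\lfloor r/2\rfloor\ge24$, $k=\frac14\log T$ and $\gamma=h$. Then $dk\ge6\log T$ and $Jdn=\mathcal O(T^{13/14}\log T)$, so Eq. 4 holds for large $T$. Also $\gamma\ge T/(2r)\ge Jdk$. Case (a) of Eq. 6 gives $\Omega(r^2\log T)$.

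For the upper bound, restart whenever the span of the points grows, and project on that span. Lemma 2 applies with $\alpha=1$, comparators $\mathbf P_s\mathbf w$, $J\le r+1$ and $\mathcal E=0$. Since $\Gamma(\lambda)\le r\log(1+T/\lambda)$, it gives $\mathcal O(r^2\log T)$. This proves Corollary 1. ∎

**Lower bound of Theorem 4** Consider a single quiz with $k=1$ and $d=\lfloor T^{1/(q+1)}/30\rfloor$. It fits in $T$ rounds and has profile $D_q$. By Lemma 1, any learner suffers expected regret at least $\frac d4(1-e^{-d/3})=\Omega(T^{1/(q+1)})$ on it.

Now put $\lambda=\min\{\lambda_2,\,T(256(b+\log T))^{-q}\}$. If $D_q(\lambda)\le\lambda/8$, Theorem 1(a) gives $\Omega(\lambda)$. Otherwise $\lambda=\mathcal O(T^{1/(q+1)})$, and the single quiz suffices.

**Upper bound of Theorem 4** Corollary 1 gives the rate $T^{2/(q+2)}$ with no message. For the other rates we use Gaussian random features, whose effect is known to resemble a larger ridge [9]. We give a direct argument.

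Fix $\lambda\ge1$ and $n=\lceil4D_q(\lambda)\rceil+4$. The learner restarts at every round, so it always knows $\mathbf K_t$. From its seed it generates, sequentially, features jointly distributed as $\psi_t=\mathbf G\phi_t\in\mathbb R^n$, where $\mathbf G$ has independent $\mathcal N(0,1/n)$ entries. It runs VAW on all these features with regularizer $\lambda$ and clips the predictions.

Only $\sum_{s<t}y_s\psi_s$ depends on the labels, and this vector is the message. We round the coordinates of each summand to multiples of $T^{-4}$. By Markov's inequality, $\max_t\|\psi_t\|\le T$ with probability at least $1-1/T$. On this event the message fits in $\mathcal O(n\log T)$ bits, and rounding changes each prediction by $\mathcal O(T^{-3/2})$. If the event fails, the learner predicts 0 from then on. These changes add $\mathcal O(1)$ to the expected regret.

Let $U$ be spanned by $\mathbf w$ and the eigenvectors of $\sum_t\phi_t\phi_t^\mathsf T$ with eigenvalue above $\lambda$. Let $\phi_t^\perp$ be the component of $\phi_t$ orthogonal to $U$. By the definition of the effective dimension,
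$$\dim U\le2D_q(\lambda)+1,\qquad\sum_t\|\phi_t^\perp\|^2\le2\lambda D_q(\lambda).$$
Let $\mathbf G_U$ be the restriction of $\mathbf G$ to $U$, and set $\mathbf u=\mathbf G_U(\mathbf G_U^\mathsf T\mathbf G_U)^{-1}\mathbf w$. The mean of an inverse Wishart matrix gives
$$\mathbb E\|\mathbf u\|^2=\frac{n\|\mathbf w\|^2}{n-\dim U-1}\le2\|\mathbf w\|^2.$$
We have $\psi_t^\mathsf T\mathbf u=\phi_t^\mathsf T\mathbf w+\mathbf u^\mathsf T\mathbf G\phi_t^\perp$, and $\mathbf G\phi_t^\perp$ is independent of $\mathbf u$. The comparator is therefore unbiased, with total variance $\mathbb E\|\mathbf u\|^2\sum_t\|\phi_t^\perp\|^2/n\le\lambda\|\mathbf w\|^2$. Proposition 1 and concavity of the log-determinant give
$$\mathbb ER_T(\mathbf w)\le3\lambda\|\mathbf w\|^2+\Gamma(\lambda)+\mathcal O(1).$$

For $b\ge T^{1/(q+2)}$, take $\lambda=\max\{T^{1/(q+1)},\,T(cb/\log T)^{-q}\}$ with a small absolute constant $c$. For large $T$ the message fits in $b$ bits, and the regret is $\mathcal O(\lambda)$. For smaller $b$, the minimum in Theorem 4 equals $T^{2/(q+2)}$, which is already covered. ∎
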